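# Minimum-delay monitoring of monotone outbreaks with a uniformly random start day: tight online and offline guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A hospital with a daily swab budget must decide whom to swab so that an outbreak goes unnoticed for as short a time as possible. The standard guarantees for epidemic sensors either concern a surrogate for this delay or exceed the budget. Here, we determine how well the expected delay itself can be minimized in polynomial time, within budget, on an arbitrary time-varying contact network. We assume that the start day is uniformly random and that the model is *monotone*: with the source and all random events fixed, an earlier outbreak is detectable wherever a later one is. SI and SIS spread from a persistent carrier or reservoir have this property.

We give an online algorithm that sees only the contacts recorded so far, yet comes within a factor $2+\sqrt3\approx3.73$ of the best plan that knows all future contacts. If the contacts are known in advance, the factor improves to $(e+1)/(e-1)\approx2.16$. Both bounds hold up to an arbitrarily small additive error. No polynomial-time algorithm improves either factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same hypothesis, dropping either modeling assumption rules out every constant factor. For arbitrary models with known contacts and independent false negatives, we find the exact budget increase needed to match the optimal plan in polynomial time.

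## Author summary

Staff and patients move, so the best places to swab change from day to day. We propose a rule that recomputes swabbing rates daily from simulations on the contacts observed so far. For monotone outbreaks that are equally likely to begin on any day, its expected delay is at most about 3.73 times that of a planner who knows every future movement. We also show that, under a standard complexity assumption, no efficient rule can promise more.

## Introduction

Control measures against a healthcare acquired infection (HAI) can begin only once it has been noticed. Since swabs are limited, the central question of surveillance design is how to spend them to make this delay small.

Adhikari et al. [1] proposed to simulate outbreaks on a hospital's mobility log and to assign each person and location a monitoring *rate*. They obtained a $(1-1/e)$-approximation for the probability of detection. They also set out to minimize the detection time. Finding this difficult, they instead maximized the time remaining after detection, using a greedy heuristic without a guarantee. Such a complement is also the objective of Leskovec et al. [2]. Approximating it within a constant factor gives no approximation for the delay.

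Heavey et al. [3] studied the delay directly, for a fixed set of sensors. They proved polynomial inapproximability, and gave an $O(\log n)$-approximation that exceeds the budget by a factor $O(\log^2n)$. Constant factors are known in related problems whose environment does not change. The closest result is that of Cohen et al. [4], where each probe detects failures in a fixed set of elements. They show that probing frequencies obtained from a convex program are within a factor 2 of every schedule, and that exact optimization is NP-hard; see also [5]. In the literature on age of information, Kadota et al. [6] give guarantees for stationary random channels. Mandal et al. [7] treat adversarial channels whose current state is visible, for two or three users.

In a hospital, the outbreaks that one swab can reveal depend on the whole history of contacts and on unobserved transmissions, and future contacts are unknown. We show that rates still achieve a constant factor, provided that they are updated daily, the model is monotone and the start day is uniform. We also find the best factors attainable in polynomial time, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. They are $2+\sqrt3$ when the log is revealed day by day, and $(e+1)/(e-1)$ when it is known. The comparison is with all swabbing plans, including all fixed sensor sets and all fixed rate vectors.

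Several of our tools have precedents. Quadratic potentials appear in [6] and in online load balancing [8]. The substitution $r=1-e^{-x}$ is the Poisson rounding of [9]. Our lower bounds start from Feige's hardness of coverage [10], whose use for a latency objective goes back to [11]. The idea of combining it with an online adversary is due to Kapralov et al. [12]. The main new ingredients are a structural lemma for monotone outbreaks, its use with a fractional backlog, and a random log driven by a martingale that makes the online analysis tight.

## Materials and methods

### Outbreak model

**Mobility log and scenarios.** There are $n$ nodes $V$ (people and locations) and $T$ days. The mobility log $G_1,\dots,G_T$ lists each day's contacts. It is arbitrary, but does not react to the swabs.

A *scenario* $\omega$ consists of a source node and all random choices of the disease model, including false negatives. There are no false positives. Given the log and $\omega$, "outbreak $s$" is the outbreak that would result if the source became infected on day $s$. It is described by:

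- the set $I(s,t)\subseteq V$ of nodes whose swab would be positive on day $t\ge s$;
- a closing day $z(s)\in\{s-1,\dots,T\}$, after which delay is no longer counted.

Outbreak $s$ is *open* on day $t$ if $s\le t\le z(s)$. The value $z(s)=s-1$ allows for a source that is absent on day $s$. The actual start day is **uniform on $\{1,\dots,T\}$ and independent of $\omega$**.

**Simulation.** The sets $I(s,t)$, and which outbreaks are open on day $t$, depend only on $\omega$ and $G_1,\dots,G_t$. Given $G_1,\dots,G_t$, a simulator draws a scenario and returns these data for all days up to $t$. Running times count arithmetic operations and simulator calls.

**Monotonicity.** The model is *monotone* if in every scenario, for all $s\le s'$,

- (M1) $z(s)\le z(s')$;
- (M2) $I(s',t)\subseteq I(s,t)$ whenever both outbreaks are open on day $t$.

For example, consider susceptible–infected (SI) or susceptible–infected–susceptible (SIS) spread among people and fomites. The probabilities of transmission, recovery, cleaning and test failure may depend on the nodes and the day. Attach one random variable to each possible event on each day. Once these are fixed, a larger infected set today gives a larger infected set tomorrow. Hence (M2) holds as long as the source of outbreak $s$ is still infected on day $s'$. This gives two monotone models:

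1. The source is a persistent carrier or reservoir, and $z(s)=\min(T,s+H-1)$ for any horizon $H$.
2. The source recovers like any other node, and $z(s)$ is the last day of its first episode, capped at $T$.

### Swab and rate selection

A *plan* is a possibly random sequence $X_1,\dots,X_T\subseteq V$ of nodes to swab, independent of the scenario and the start day. Reacting to test results adds nothing, since all results before detection are negative. As in [1], node $v$ costs $\mathbf c[v]\ge0$, and a plan is *feasible* if its expected cost on each day is at most $B$.

A plan *hits* outbreak $s$ on day $t$ if the outbreak is open and $X_t\cap I(s,t)\neq\emptyset$. It *detects* the outbreak on the day of the first hit. Let $D(s)$ be the number of days on which outbreak $s$ is open and has not been hit on an earlier day. Thus detection on the start day counts as one day. The *delay* of the plan is

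$$\frac1T\sum_{s=1}^T\mathbb E\,D(s).$$

Let OPT be the least delay of a feasible plan for the given log.

**Problem 1 (online).** *Minimize the delay when $X_t$ must be chosen knowing only $G_1,\dots,G_t$.*

**Problem 2 (offline).** *Minimize the delay when the whole log is given in advance.*

The benchmark in both problems is OPT.

### Our methods

We begin with what no efficient method can do. All proofs are in S1 Text.

**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No randomized polynomial-time algorithm guarantees a feasible plan with delay at most $R\cdot\mathrm{OPT}+1$ if*

*(a) $R<2+\sqrt3$, in Problem 1; or*

*(b) $R<(e+1)/(e-1)$, in Problem 2.*

*This holds for monotone models with a uniform start day, unit costs and perfect tests.*

Our algorithms choose a *dose vector* $\mathbf x_t$ for each day from

$$P=\Big\{\mathbf x\in[0,1]^V:\ \sum_v\mathbf c[v]\,\mathbf x[v]\le B\Big\}.$$

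They swab each node independently at rate $\mathbf r_t[v]=1-e^{-\mathbf x_t[v]}\le\mathbf x_t[v]$, so the plan is feasible. Write $\mathbf x(I)=\sum_{v\in I}\mathbf x[v]$. In a fixed scenario, an open outbreak $s$ escapes all swabs up to day $t$ with probability

$$q(s,t)=\exp\Big(-\sum_{u=s}^t\mathbf x_u(I(s,u))\Big),\qquad q(s,s-1)=1.$$

The delay is therefore $\mathbb E_\omega W/T$, where

$$W(\mathbf x_1,\dots,\mathbf x_T)=\sum_{t}\ \sum_{s\text{ open on day }t}q(s,t-1).\tag{1}$$

With unit costs and integer $B$, the budget can be met with certainty. Make $B$ independent draws, each selecting $v$ with probability $\mathbf x_t[v]/B$. A set $I$ is missed with probability $(1-\mathbf x_t(I)/B)^B\le e^{-\mathbf x_t(I)}$, so the delay does not increase.

For Problem 1, suppose $\mathbf x_1,\dots,\mathbf x_{t-1}$ have been chosen. The *backlog* left by a dose $\mathbf x$ on day $t$ is

$$A_t(\mathbf x)=\sum_{s\text{ open on day }t}q(s,t-1)\,e^{-\mathbf x(I(s,t))}.$$

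It is the expected number of start days not yet ruled out in the scenario. Our algorithm minimizes its mean square,

$$F_t(\mathbf x)=\mathbb E_\omega\big[A_t(\mathbf x)^2\big].$$

Expanding the square gives a nonnegative combination of exponentials of linear functions, so $F_t$ is convex.

**Algorithm 1** DailyRates

```
Require: simulator, costs c, budget B
1: for each day t do
2:   Read the contacts G_t
3:   Find x_t in P that approximately minimizes F_t
4:   Swab each node v with probability 1 − exp(−x_t[v])
```

For Problem 2 we minimize the expectation of (1), which is also convex.

**Algorithm 2** PlannedRates

```
Require: simulator, the whole log, costs c, budget B
1: Find x_1, ..., x_T in P that approximately minimize E[W]
2: On day t, swab each node v with probability 1 − exp(−x_t[v])
```

Both analyses rest on the next lemma. Whenever a plan detects a new outbreak, it hits again every open outbreak that it detected earlier. An algorithm that misses an outbreak therefore gets further chances, and the waits between them are controlled by the plan's own delay.

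**Lemma 1.** *Fix a scenario of a monotone model and a deterministic plan, and let $C=\sum_sD(s)$. Let $t_1<\dots<t_m$ be the days on which some outbreak is detected, and let $h_i$ be the number detected on day $t_i$. There are integers $g_1,\dots,g_m\ge0$ with the following properties.*

*(a) $\sum_ig_i^2\le2C$ and $\sum_ih_i^2\le2C$.*

*(b) Suppose outbreak $s$ is detected on day $t_j$ and is open on a day $t>t_j$. Let $i$ be the largest index with $t_i<t$. Then $t\le t_i+g_i$, and $s$ is hit on each of the days $t_j,t_{j+1},\dots,t_i$.*

## Results

### Detection delay with an unknown future

**Theorem 2.** *For every monotone model with a uniform start day, every log and every $\varepsilon\in(0,1)$, DailyRates can be run in time polynomial in $n,T,1/\varepsilon$ so that its delay is at most*

$$(2+\sqrt3)\,\mathrm{OPT}+\varepsilon.$$

No statistical assumption is made about the log. In particular, past contacts need not predict future ones.

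### Detection delay with a known log

**Theorem 3.** *Under the same assumptions, PlannedRates can be run in time polynomial in $n,T,1/\varepsilon$ so that its delay is at most*

$$\frac{e+1}{e-1}\,\mathrm{OPT}+\varepsilon.$$

By Theorem 1, both factors are optimal in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If $z(s)\ge s$ always, then $\mathrm{OPT}\ge1$ and $\varepsilon$ can be absorbed into the factor.

### General models and the number of cases

Now allow any disease model and any distribution of the start day. Each day of the outbreak causes a harm in $[0,n]$, reported by the simulator. The *loss* is the total harm up to and including the day of detection, or day $T$ if there is none. The delay and the number of cases at detection are both losses of this kind.

Suppose that swabs of infected nodes are positive independently with probability $\sigma>0$. Put

$$\kappa(\sigma)=\frac1\sigma\ln\frac1{1-\sigma},\qquad\kappa(1)=\infty.$$

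**Theorem 4.** *(a) Fix $\sigma<1$ and suppose the log is known. In time polynomial in $n,T,1/\varepsilon$, one can find rates with expected daily cost at most $\kappa(\sigma)B$ whose expected loss is at most $\varepsilon$ above the optimum for budget $B$.*

*(b) Fix $\sigma\le1$ and $1\le\beta<\kappa(\sigma)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm with budget $\beta B$ approximates the optimal delay for budget $B$ within any constant factor, even with a known log. This holds for monotone models with a fixed start day, and also for non-monotone models with a uniform start day.*

For example, $\kappa(0.5)\approx1.39$ and $\kappa(0.8)\approx2.01$. Taking $\beta=1$ in (b) shows that neither assumption of Theorems 2 and 3 can simply be removed.

## Discussion

Our results support the proposal of [1] to monitor by rates, with the amendment that rates must follow the log. To see why, let $B=1$ with unit costs, and let the source be one of $T^2$ persistent carriers. Each day they all visit one new room, which is cleaned that night. Swabbing that room gives delay 1. A fixed rate vector has total rate at most $1/10$ on the rooms used in some tenth of the calendar, and it rarely swabs the source. Its delay is therefore $\Omega(T)$.

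There are several limitations. Immunity and treatment can break monotonicity, and we do not claim that the *C. difficile* model of [1] is monotone. For such models we offer only Theorem 4(a), which needs a known log, imperfect tests and extra budget. We have not run experiments, and the ratios are worst-case values attained on artificial logs. Finally, our lower bounds are computational. We leave open the best online ratio for randomized algorithms with unlimited computation.

## Conclusion

For monotone outbreaks with a uniform start day, the expected detection delay can be minimized within a constant factor on every temporal contact network, with no extra swabs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time factor is $(e+1)/(e-1)$ for a known log and $2+\sqrt3$ for a log revealed day by day. Independent swabbing at daily rates attains both.

## Supporting information

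### S1 Text. Appendix: Proofs

#### A. Proof of Lemma 1

Let $\theta_i$ be the latest start day among the outbreaks detected on day $t_i$. With $t_{m+1}=T$, define

$$g_i=\min\{t_{i+1},z(\theta_i)\}-t_i\ge0.$$

(a) The number $C$ counts the pairs $(s,t)$ such that $s$ is open on day $t$ and was not hit earlier. Consider a pair with $t_i<s\le t\le t_i+g_i$. Since $s>\theta_i$, (M1) gives $z(s)\ge z(\theta_i)\ge t$, so $s$ is open on day $t$. It was not hit earlier, since no detection occurs strictly between $t_i$ and $t_{i+1}$. There are $g_i(g_i+1)/2$ such pairs, and different $i$ give different pairs. Hence $\sum g_i^2\le2C$.

The $h_i$ outbreaks detected on day $t_i$ have distinct positive delays, which sum to at least $h_i^2/2$. Hence $\sum h_i^2\le2C$.

(b) We claim that $s\le\theta_l$ for $j\le l\le i$. For $l=j$ this holds by definition. Suppose $l>j$ and $\theta_l<s$. Then $\theta_l$ was open on day $t_j$, so by (M2) it was hit on that day. This contradicts its detection on day $t_l$, and the claim follows.

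Both $s$ and $\theta_l$ are open on day $t_l$, so (M2) shows that $s$ is hit on that day. Finally, $t\le t_{i+1}$ and $t\le z(s)\le z(\theta_i)$, so $t\le t_i+g_i$. ∎

#### B. Proof of Theorem 2

Take any $\mathbf x_1,\dots,\mathbf x_T\in P$, and define

$$\gamma_t=\max_{\mathbf y\in P}\nabla F_t(\mathbf x_t)\cdot(\mathbf x_t-\mathbf y)\ge0,\qquad\gamma=\sum_t\gamma_t.$$

An exact minimizer of $F_t$ has $\gamma_t=0$. We first prove

$$\mathbb EW\le(2+\sqrt3)\,T\cdot\mathrm{OPT}+\gamma.\tag{2}$$

**The total decrease of the potential.** In a fixed scenario let $a_t=A_t(\mathbf 0)$, $b_t=A_t(\mathbf x_t)$ and $b_0=0$. Then $W=\sum_ta_t$. At most one outbreak opens each day, so $a_t\le b_{t-1}+1$. Therefore

$$a_t^2-b_{t-1}^2\le2a_t(a_t-b_{t-1})\le2a_t.$$

Summing over $t$ and taking expectations gives

$$\sum_t\big(F_t(\mathbf 0)-F_t(\mathbf x_t)\big)\le2\,\mathbb EW.\tag{3}$$

**Comparison with the optimal plan.** Let $X_1,\dots,X_T$ be an optimal plan. Expectations now include its randomness. Its marginals $\mathbf y_t=\mathbb E\mathbf 1_{X_t}$ lie in $P$. Let $\phi_t$ be the sum of our $q(s,t)$ over the outbreaks $s$ that the optimal plan hits on day $t$. Since $\phi_t\le b_t$ and $X_t$ is independent of $\omega$,

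$$-\nabla F_t(\mathbf x_t)\cdot\mathbf y_t=2\,\mathbb E\Big[b_t\sum_{s\text{ open on day }t}q(s,t)\,|X_t\cap I(s,t)|\Big]\ge2\,\mathbb E\phi_t^2.$$

By the definition of $\gamma_t$ and convexity,

$$-\nabla F_t(\mathbf x_t)\cdot\mathbf y_t\le-\nabla F_t(\mathbf x_t)\cdot\mathbf x_t+\gamma_t\le F_t(\mathbf 0)-F_t(\mathbf x_t)+\gamma_t.$$

Together with (3), these give

$$\sum_t\mathbb E\phi_t^2\le\mathbb EW+\gamma/2.\tag{4}$$

**Bounding the delay.** Apply Lemma 1 to each realization of the scenario and the optimal plan, so that $\mathbb EC=T\cdot\mathrm{OPT}$. In (1), the pairs $(s,t)$ for which the optimal plan has not hit $s$ before day $t$ contribute at most $C$.

For every other pair, Lemma 1(b) gives an $i$ with $t_i<t\le t_i+g_i$ such that $s$ is hit on day $t_i$. Moreover $q(s,t-1)\le q(s,t_i)$. Hence, for any $\alpha>0$,

$$W\le C+\sum_ig_i\phi_{t_i}\le C+\frac1{4\alpha}\sum_ig_i^2+\alpha\sum_t\phi_t^2.$$

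By Lemma 1(a) and (4),

$$(1-\alpha)\,\mathbb EW\le\Big(1+\frac1{2\alpha}\Big)\mathbb EC+\frac{\alpha\gamma}2.$$

Take $\alpha=(\sqrt3-1)/2$. Then $(1+\frac1{2\alpha})/(1-\alpha)=(3+\sqrt3)/(3-\sqrt3)=2+\sqrt3$, and (2) follows.

**Running time.** We use the following result [13]. Suppose a convex function on a compact convex set of diameter $d$ has unbiased gradient estimates of norm at most $\Lambda$. Then $J$ steps of projected stochastic gradient descent, with averaging, give expected suboptimality at most $d\Lambda/\sqrt J$. For $F_t$ on $P$ we have $d\le\sqrt n$, and one simulator call gives a gradient estimate with $\Lambda\le2T^2\sqrt n$.

For $\mathbf y\in P$, the second derivative of $\lambda\mapsto F_t(\mathbf x_t+\lambda(\mathbf y-\mathbf x_t))$ on $[0,1]$ is at most $L=4n^2T^2$. Thus

$$\min_PF_t\le F_t(\mathbf x_t)-\lambda\gamma_t+L\lambda^2/2.$$

Take $\lambda=\varepsilon/L$. Polynomially many steps make the expected suboptimality at most $\varepsilon^2/(2L)$, and then $\mathbb E\gamma_t\le\varepsilon$. Averaging (2) over the simulations and dividing by $T$ proves the theorem. ∎

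#### C. Proof of Theorem 3

Fix a scenario and a deterministic plan, and evaluate (1) at $\mathbf x_t=\mathbf 1_{X_t}$. A pair $(s,t)$ as in Lemma 1(b) has $q(s,t-1)\le e^{-(i-j+1)}$. For given $i$ and $j$ there are at most $g_ih_j$ such pairs. By Cauchy–Schwarz and Lemma 1(a),

$$W\le C+\sum_{l\ge0}e^{-(l+1)}\sum_jg_{j+l}h_j\le C+\frac{2C}{e-1}=\frac{e+1}{e-1}\,C.$$

Average over the scenario and over an optimal plan. Since $W$ is convex, Jensen's inequality shows that the marginals $\mathbf y_t\in P$ of that plan satisfy

$$\frac1T\,\mathbb EW(\mathbf y_1,\dots,\mathbf y_T)\le\frac{e+1}{e-1}\,\mathrm{OPT}.$$

The program has $nT$ variables in $[0,1]$, and each partial derivative of $W$ is at most $T^2$ in absolute value. So [13] solves it to expected error $\varepsilon$ in polynomial time. ∎

#### D. The coverage gadget

We use the following form of Feige's theorem [10, 11], as stated in [12, Section 2]. Fix $c_0,\eta'>0$. Given a family $\mathcal S$ of subsets of $U$ and an integer $k$, it is NP-hard to distinguish two cases. In the first, $k$ sets cover $U$. In the second, any $j\le c_0k$ sets cover at most a fraction $1-(1-1/k)^j+\eta'$ of $U$.

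Instances with bounded $k$ can be solved by enumeration, so we may take $k$ large. Choose $e^{-c_0}\le\eta$ and $\eta'=\eta/2$. It follows that, for every fixed $\eta>0$, the following cases are NP-hard to distinguish:

- **YES:** some $k$ sets cover $U$.
- **NO:** for every $j\ge0$, any $j$ sets leave at least a fraction $e^{-j/k}-\eta$ of $U$ uncovered.

Our instances consist of *carriers* and *fomites*, all of unit cost. The source is a uniformly random carrier. It stays infected and contaminates every fomite it visits. Swabs are taken at the end of the day. Fomites are cleaned overnight and infect nobody, and $z(s)=T$. This model is monotone.

We may ignore swabs on carriers. If the algorithm's budget is $B'$, replace each carrier by $\lceil B'T^2\rceil$ twins with identical movements. The algorithm then swabs the source with probability at most $1/T$. Discarding its swabs on carriers therefore changes its delay by at most 1.

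A *ward* has carrier set $U\times\{1,\dots,M\}$, and we call the second coordinate the *layer*. On a *quiet* day its carriers visit nothing. On a day with an *offer of size $m$*, where $m$ divides $M$, the layers are split into $m$ equal blocks. For each block and each $S\in\mathcal S$ there is one fomite, visited by the carriers $(u,j)$ with $u\in S$ and $j$ in that block. A plan that swabs $\nu$ of these fomites applies the *dose* $\nu/(km)$ to the offer.

**Lemma 2.** *In the YES case, dose 1 at a single offer suffices to swab a fomite visited by each carrier of the ward. In the NO case, doses $x_1,\dots,x_r$ at any $r$ offers miss at least a fraction $e^{-(x_1+\dots+x_r)}-\eta$ of its carriers.*

*Proof.* In the YES case, use the cover in every block. In the NO case, let $N_j$ count the swabs whose block contains layer $j$. At least a fraction $e^{-N_j/k}-\eta$ of that layer is missed. The average of $N_j/k$ over the layers is $x_1+\dots+x_r$, and Jensen's inequality finishes the proof. ∎

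In each reduction below, $T$ is a constant independent of the coverage instance. Repeated simulation therefore estimates an algorithm's expected delay to any constant accuracy. So a constant gap between its delays in the YES and NO cases implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

#### E. Proof of Theorem 1(b)

Take one ward with $M=1$, $B=k$ and $T=KQ$. There are offers on days $Q,2Q,\dots,KQ$, and all other days are quiet. In the YES case, $\mathrm{OPT}\le(Q+1)/2$.

In the NO case, each offer receives expected dose at most 1. By Lemma 2 and Jensen's inequality, an outbreak survives $j$ consecutive offers with probability at least $e^{-j}-\eta$. Each offer survived, other than the one on day $T$, adds $Q$ days. So every feasible plan has delay at least

$$\frac{Q+1}2+Q\sum_{j=1}^{K-1}\Big(1-\frac jK\Big)(e^{-j}-\eta)-1.$$

Take $K$ large, then $\eta$ small and $Q$ large. The ratio of the two bounds approaches $1+2/(e-1)$, and additive constants become negligible. ∎

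#### F. Proof of Theorem 1(a)

The adversary lowers the cost of clearing a ward day after day, and at a random moment begins a long quiet period. A plan that knows the future clears the ward just before that moment. We first analyze this as a game.

**The game.** Fix integers $1/\delta\ge10$ and $K\ge1$, and put $\rho=\sqrt{(1-3\delta)/(1-\delta)}$. Start with $\ell_1=1$, $g_0=1$ and $A_0=0$. In step $i=1,\dots,K$, the player chooses a bounded dose $x_i\ge0$, pays $\ell_i^2x_i$, and is left with the backlog

$$A_i=(A_{i-1}+g_{i-1})e^{-x_i}=\sum_{j=0}^{i-1}g_j\,e^{-(x_{j+1}+\dots+x_i)}.$$

Then a coin, independent of everything so far, is tossed.

- With probability $\delta$ (heads), $g_i=(\sqrt3-1)\ell_i$ and $\ell_{i+1}=\sqrt3\,\ell_i$.
- Otherwise (tails), $g_i=0$ and $\ell_{i+1}=\rho\,\ell_i$.

Since $3\delta+(1-\delta)\rho^2=1$, the sequence $\ell_i^2$ is a martingale with mean 1. Hence

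$$\Gamma:=\mathbb E\sum_{i=0}^K\frac{g_i^2}2=\frac12+(2-\sqrt3)\,\delta K.$$

**Lemma 3.** *If a possibly randomized player has $\mathbb E\sum_i\ell_i^2x_i\le(1+\delta)\delta K$, then*

$$\mathbb E\sum_{i=1}^Kg_iA_i\ \ge\ \Delta:=(\sqrt3-1-3\delta)\,\delta K-\ln(K+1).$$

*Proof.* Let

$$w_i=\ln\frac{A_{i-1}+g_{i-1}}{\ell_i},\qquad y_i=\ln\frac{A_i}{\ell_i}=w_i-x_i.$$

Note that $w_1=0$. On heads, the weighted AM–GM inequality gives

$$w_{i+1}=\ln\frac{e^{y_i}+\sqrt3-1}{\sqrt3}\ge\frac{y_i}{\sqrt3}.$$

On tails, $w_{i+1}=y_i-\ln\rho\ge y_i+\delta$, because $\rho^2\le1-2\delta\le e^{-2\delta}$. Averaging over the coin,

$$\begin{aligned}\mathbb E[\ell_{i+1}^2w_{i+1}]&\ge\mathbb E\big[\ell_i^2\big(\sqrt3\,\delta y_i+(1-3\delta)(y_i+\delta)\big)\big]\\&=\mathbb E[\ell_i^2w_i]-\mathbb E[\ell_i^2x_i]-(3-\sqrt3)\,\delta\,\mathbb E[\ell_i^2y_i]+\delta(1-3\delta).\end{aligned}$$

Let $Y=\sum_{i=1}^K\mathbb E[\ell_i^2y_i]$. Summing over $i$ and using the bound on payments gives

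$$(3-\sqrt3)\,\delta Y\ge-4\delta^2K-\mathbb E[\ell_{K+1}^2w_{K+1}].\tag{5}$$

To bound the last term, use $A_K+g_K\le\sum_{j=0}^Kg_j$ and apply Jensen's inequality with the probability density $\ell_{K+1}^2$:

$$\mathbb E[\ell_{K+1}^2w_{K+1}]\le\ln\mathbb E\Big[\ell_{K+1}\sum_{j=0}^Kg_j\Big]\le\ln(K+1).$$

The second inequality is Cauchy–Schwarz with $\mathbb Eg_j^2\le1$. Finally, by $e^y\ge1+y$ and (5),

$$\begin{aligned}\mathbb E\sum_ig_iA_i&=(\sqrt3-1)\,\delta\sum_i\mathbb E[\ell_i^2e^{y_i}]\ge(\sqrt3-1)\,\delta(K+Y)\\&\ge(\sqrt3-1)\,\delta K-\frac{4\delta^2K+\ln(K+1)}{\sqrt3}\ge\Delta.\qquad∎\end{aligned}$$

Letting $K\to\infty$ and then $\delta\to0$,

$$\frac{\Gamma+\Delta}\Gamma\to1+\frac{\sqrt3-1}{2-\sqrt3}=2+\sqrt3.$$

Given $R<2+\sqrt3$, fix $\delta$ and $K$ with $\Gamma+\Delta>R\Gamma$. From now on, constants in $O(\cdot)$ depend only on $\delta$ and $K$.

**The random log.** Let $Q$ be a large integer. There are $N$ wards, each with its own independent coins and its own $M|\mathcal S|$ fomites. A ward begins with $Q$ quiet days, called stretch 0. For $i=1,\dots,K$, it then has one offer day at *level* $\ell_i$, followed by $\lceil Qg_i\rceil$ quiet days, called stretch $i$. After that, all its carriers visit one common fomite, the *hub*, every day. Let $T=O(Q)$ be the largest possible number of days before a ward's hub phase.

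We choose offer sizes so that a constant daily budget enforces the payments of the game. For a single ward, let

$$p_t=\sum_{i=1}^K\mathbb E\big[\ell_i^2\,\mathbf 1\{\text{offer }i\text{ is on day }t\}\big],\qquad\text{so that}\quad\sum_tp_t=K.$$

An offer at level $\ell$ on day $t$ has size $Z\ell^2/p_t$. No offer can occur if $p_t=0$. The ratios $\ell^2/p_t$ take finitely many rational values, so we can choose a positive integer $Z$ that makes all sizes integers. Let $M$ be a common multiple of the sizes. Let $N$ be a multiple of $\delta^{-2}$, and set

$$B=(1+\delta)\,\delta NZk,\qquad\eta=1/T.$$

**The YES case.** Consider the plan that applies dose 1 at every offer whose coin is heads, and swabs the hub daily. On a day with $p_t>0$ it uses $1+kS_t$ swabs, where $S_t$ is a sum of $N$ independent, identically distributed, bounded variables of mean $\delta Z$. On other days it uses one swab.

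These variables do not depend on the coverage instance. So for a large constant $N$, with probability at least $1-1/T$, we have $S_t\le(1+\delta)\delta NZ-1$ on all days. The plan is then feasible. On the remaining event we use $\mathrm{OPT}\le T$.

By Lemma 2, this plan detects an outbreak no later than the next heads offer or hub day of its ward. So $D(s)$ is at most $K+1$ plus the number of days left in the quiet stretch containing $s$, if any. Averaging over the log,

$$T\cdot\mathbb E\,\mathrm{OPT}\le Q^2\Gamma+O(Q).\tag{6}$$

**The NO case.** Consider any feasible online algorithm. Choose a ward uniformly at random, and let $x_i$ be the dose applied at its $i$th offer. The log up to that offer is determined by this ward's first $i-1$ coins and by the coins of the other wards. Thus $x_1,\dots,x_K$ is a valid randomized strategy in the game.

Taking $\nu$ swabs at an offer on day $t$ corresponds to the payment $\nu p_t/(kZ)$. The expected total payment of the random ward is therefore at most

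$$\frac1N\sum_t\frac{Bp_t}{kZ}=(1+\delta)\,\delta K,$$

and Lemma 3 applies.

Let the source be a random carrier of this ward, and count the pairs $(s,t)$ for which outbreak $s$ is not hit before day $t$. Every pair $s\le t$ within one quiet stretch counts. By Lemma 2, a pair with $s$ in stretch $j$ and $t$ in stretch $i>j$ counts for at least a fraction $e^{-(x_{j+1}+\dots+x_i)}-\eta$ of the carriers. Allowing for the discarded swabs on carriers,

$$T\cdot\mathbb E[\text{delay}]\ge Q^2\,\mathbb E\Big[\sum_{i=0}^K\frac{g_i^2}2+\sum_{i=1}^Kg_iA_i\Big]-\eta T^2-T\ge Q^2(\Gamma+\Delta)-O(Q).\tag{7}$$

By (6), an algorithm with the guarantee in Theorem 1(a) has $T\cdot\mathbb E[\text{delay}]\le RQ^2\Gamma+O(Q)$ in the YES case. For a large constant $Q$, this is below (7) by a positive constant. The parameters $\delta,K,Q,T,Z,M,N,\eta$ depend only on $R$, so the log can be sampled in polynomial time. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

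#### G. Proof of Theorem 4

(a) Let $I_u$ be the set of infected nodes on day $u$, and let $H_t$ be the harm on day $t$. A deterministic plan has expected loss $\Phi(\mathbf 1_{X_1},\dots,\mathbf 1_{X_T})$, where

$$\Phi(\mathbf y_1,\dots,\mathbf y_T)=\mathbb E\sum_tH_t\,(1-\sigma)^{\sum_{u<t}\mathbf y_u(I_u)}.$$

This function is convex, so its minimum over $P^T$ is at most the optimal loss for budget $B$. Its sampled gradients are polynomially bounded, so [13] finds a point within expected error $\varepsilon$ of the minimum. Swab independently at rates

$$\mathbf r_t[v]=\frac{1-(1-\sigma)^{\mathbf y_t[v]}}\sigma\le\min\{1,\ \kappa(\sigma)\,\mathbf y_t[v]\}.$$

The expected daily cost is at most $\kappa(\sigma)B$. An infected node gives no positive result on day $t$ with probability $1-\sigma\mathbf r_t[v]=(1-\sigma)^{\mathbf y_t[v]}$. So the expected loss is exactly $\Phi(\mathbf y_1,\dots,\mathbf y_T)$.

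(b) Take one ward with $M=1$ and $B=k$, and fix an integer $j$. We use two variants.

- *Monotone, fixed start day.* The outbreak starts on day 1. There are offers on days $1,\dots,j$, and all later days are quiet.
- *Non-monotone, uniform start day.* There is an offer every day, but the source contaminates fomites only on the first $j$ days of its infection.

In both variants, swabs on fomites never detect an outbreak that survives its first $j$ days. In the YES case, swabbing the cover daily gives delay at most $j+(1-\sigma)^jT$.

In the NO case, call each swab *working* independently with probability $\sigma$. With budget $\beta k$, the expected number of working swabs in $j$ days is at most $\sigma\beta kj$. By the NO property and Jensen's inequality, the outbreak survives with probability at least $e^{-\sigma\beta j}-\eta$. The delay is thus at least $(e^{-\sigma\beta j}-\eta)T/2-1$.

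The condition $\beta<\kappa(\sigma)$ means that $e^{-\sigma\beta}>1-\sigma$. Taking $j$ large, then $\eta$ small and $T$ large, makes the ratio of the two bounds exceed any given constant. ∎
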